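\documentclass[english,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xin}{X_{\mathrm{in}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Learned variational regularization without compactness:\\
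sharp sample error rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample error estimates for learned regularizers in Hilbert spaces are usually based on the compactness of the parameter set. This excludes networks of arbitrary width whose weights are only bounded in norm.\\
In this work, compactness is removed for convex variational regularization of linear inverse problems. For a general family of norm-bounded regularizers, including input convex networks, the sample error is at most $m^{-1/6}$, up to a logarithm of the sample size $m$, whatever the dimension, the width and the forward operator. The exponent is optimal, although the regularizers themselves have Rademacher complexity $m^{-1/2}$: in the worst case, solving the variational problem cubes the sample complexity. For ridge and $\ell^1$-analysis regularizers, the optimal exponent is also determined as a function of the ill-posedness. If the singular values decay as $i^{-s}$, it equals $\min\{\frac{1+2s}{6+4s},\frac14\}$ for noisy data, and $s$ is replaced by $2s$ for exact data. The lower bounds rest on $\ell^1$ penalties whose minimizers run the local decoder of a Reed--Muller code.
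\end{abstract}

\section{Introduction}
\label{sec:intro}

A common data-driven approach to a linear inverse problem $y=Ax+\varepsilon$ is to reconstruct $x$ by
\begin{equation}
R_g(y)=\argmin_{z\in X}\Big\{\tfrac12\|Az-y\|^2+g(z)+\eta\|z\|^2\Big\},\qquad \eta>0,
\label{eq:R}
\end{equation}
and to select the convex regularizer $g$ in a class $\cG$ on the basis of $m$ training pairs. The \emph{sample error} measures how far the selected regularizer is from the best one in $\cG$. Since $X$ is typically a function space, one looks for estimates that survive any refinement of the discretization.

Ratti \cite{ratti} developed a general strategy for this task, with \eqref{eq:R} as a leading example. It requires the reconstruction to depend H\"older continuously on a parameter ranging in a \emph{compact} set. However, the constraint associated with weight decay is a bound on the norm of the weights, and the resulting set is not compact when $X$ is infinite-dimensional or the width is free. Norm bounds do control the complexity of the functions $g$ \cite{nts,grs}, but the loss depends on $g$ through a minimizer, that is, through the behavior of $g$ near a point that $g$ itself determines.

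The goal of this paper is to show that norm bounds are nevertheless sufficient, and to find the resulting rates. Set
\begin{equation}
\beta(a)=\min\Big\{\frac{1+2a}{6+4a},\ \frac14\Big\},\qquad a\ge0,
\label{eq:beta}
\end{equation}
so that $\beta(0)=1/6$ and $\beta(a)=1/4$ for $a\geq1/2$. The minimax sample error turns out to be the following, where $\sigma_i$ are the singular values of $A$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
forward operator & norm-bounded class & sample error\\
\hline
any & any (Assumption \ref{ass:class}) & $\lesssim m^{-1/6}\sqrt{\log m}$\\
inpainting & $\ell^1$, ridge, input convex networks & $m^{-1/6+o(1)}$\\
$\sigma_i\asymp i^{-s}$, noisy data & $\ell^1$, ridge & $m^{-\beta(s)+o(1)}$\\
$\sigma_i\asymp i^{-s}$, exact data & $\ell^1$, ridge & $m^{-\beta(2s)+o(1)}$\\
Hilbert--Schmidt, infinite rank & $\ell^1$, ridge & $m^{-1/4+o(1)}$\\
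\hline
\end{tabular}
\end{center}
Thus ill-posedness helps generalization, but only up to the exponent $1/4$. The lower bounds hold for a fixed operator $A$ and for every rule that selects a regularizer in the class.

The exponent $1/6$ can be read as follows. To know a minimizer within $r$, one needs the regularizer within $r^2$, and at this accuracy the class has about $r^{-4}$ degrees of freedom. The regularizer is needed on a whole subspace, of dimension about $r^{-2}$, and the two factors multiply. The lower bound shows that neither is an artifact: a penalty with about $k=r^{-2}$ filters can store almost $k^3$ labels, and the minimization can retrieve each of them.

The paper is organized as follows:
\begin{itemize}
\item Section \ref{sec:setting} fixes the statistical setting and the classes of regularizers.
\item Section \ref{sec:review} discusses earlier results and the origin of the tools.
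\item Sections \ref{sec:upper} and \ref{sec:lower} contain the main results, Theorems \ref{thm:upper} and \ref{thm:lower}.
\item Section \ref{sec:examples} verifies the assumptions on concrete examples and derives the table above.
\end{itemize}

\section{Learned variational regularization: a statistical perspective}
\label{sec:setting}

This section introduces the sample error (Section \ref{ssec:error}) and the condition that replaces compactness (Section \ref{ssec:classes}). Throughout, $X,Y$ are real separable Hilbert spaces, $A\colon X\to Y$ is linear and bounded, $\eta>0$ is fixed, and $m\ge2$. The letter $C$ denotes absolute constants, and $\omega_1,\omega_2,\dots$ are independent uniform signs.

\subsection{Reconstruction and sample error}
\label{ssec:error}

Let $Q=A^*A+2\eta I$ and $\<z,z'\>_Q=\<Qz,z'\>$. The Tikhonov solution is $R_0(y)=Q^{-1}A^*y$, and $\|R_0(y)\|\le\|y\|/\sqrt\eta$. For a convex, $B$-Lipschitz $g\colon X\to\R$, completing the square gives
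\begin{equation}
R_g(y)=p+w_g(p),\qquad p=R_0(y),\qquad w_g(p)=\argmin_{w\in X}\big\{\tfrac12\|w\|_Q^2+g(p+w)\big\}.
\label{eq:w}
\end{equation}
We use some standard properties of proximal maps. The vector $v_g(p)=-Qw_g(p)$ belongs to $\partial g(p+w_g(p))$, so $\|w_g(p)\|\le B/(2\eta)$. The map $w_g$ is nonexpansive for $\|\cdot\|_Q$. The minimal value in \eqref{eq:w} is a convex function of $p$, with gradient $v_g(p)$. Finally, by strong convexity,
\begin{equation}
\|p+w_g(p)-z\|\le\frac1{2\eta}\|Q(z-p)+v\|\qquad\text{for all } z\in X,\ v\in\partial g(z).
\label{eq:stab}
\end{equation}

\begin{assumption}
\label{ass:stat}
The random variables $x\in X$ and $\varepsilon\in Y$ are independent and square-integrable, $\E[\varepsilon]=0$, and $y=Ax+\varepsilon$.
\end{assumption}

Given i.i.d.\ copies $(x_j,y_j)_{j=1}^m$ of $(x,y)$, the expected loss and the empirical risk are
\[
L(g)=\tfrac12\E\|R_g(y)-x\|^2,\qquad \hat L(g)=\frac1{2m}\sum_{j=1}^m\|R_g(y_j)-x_j\|^2 .
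\]
A \emph{learning rule} is a measurable, possibly randomized, choice of $\hat g\in\cG$ from the sample, and its sample error is $L(\hat g)-\inf_\cG L$. Since minimizers need not exist, we call $\hat g$ an \emph{empirical target} if $\hat L(\hat g)\le\inf_\cG\hat L+1/m$. The losses are equicontinuous in $(x,y)$, so suprema and infima over $\cG$ can be restricted to a countable subclass and are measurable. For a noise level $\delta\ge0$, the minimax sample error is
\[
\mathcal E_m(\cG,A,\delta)=\inf_{\hat g}\ \sup\ \E\big[L(\hat g)-\inf_\cG L\big],
\]
the supremum being over all models as in Assumption \ref{ass:stat} with $\|x\|\le1$ and $\|\varepsilon\|\le\delta$ almost surely.

\subsection{Norm-bounded classes}
\label{ssec:classes}

The following condition is the usual Rademacher bound for networks, required to hold also when the input undergoes an arbitrary linear contraction.

\begin{assumption}
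\label{ass:class}
The functions $g\colon X\to\R$ in $\cG$ are convex and, for all $n$ and $z_1,\dots,z_n\in\ell^2$,
\[
\E\sup_{g\in\cG}\ \sup_{T\colon\ell^2\to X,\ \|T\|\le1}\Big|\sum_{j=1}^n\omega_j\,g(Tz_j)\Big|\le B\sqrt n\,\big(1+\max_j\|z_j\|\big).
\]
\end{assumption}

In a network, $T$ is absorbed by the weights without increasing their norm. The main examples, verified in Section \ref{ssec:ex-classes}, are input convex networks \cite{amos,mukherjee} and convex ridge regularizers \cite{goujon},
\[
\cR_B=\Big\{\sum_i\psi_i(\<b_i,\cdot\>):\ \psi_i\text{ convex and $1$-Lipschitz},\ \psi_i(0)=0,\ \sum_i\|b_i\|\le B\Big\}.
\]
The sums are finite but of any length, and both the filters $b_i$ and the profiles $\psi_i$ are learned. The $\ell^1$-analysis penalties, for which $\psi_i=|\cdot|$, form a subclass $\cS_B\subset\cR_B$.

\begin{lemma}
\label{lem:rec}
Under Assumption \ref{ass:class}, every $g\in\cG$ is $B$-Lipschitz. Its recession function $g^\infty(u)=\lim_{\lambda\to\infty}g(\lambda u)/\lambda$ satisfies $\<v,u\>\le g(z+u)-g(z)\le g^\infty(u)$ for all $z,u\in X$ and $v\in\partial g(z)$. Moreover,
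\begin{equation}
\sum_{j=1}^ng^\infty(u_j)\le2B\sqrt n\qquad\text{for all orthonormal }u_1,\dots,u_n.
\label{eq:rec}
\end{equation}
\end{lemma}
\begin{proof}
The case $n=1$ of the assumption gives $|g(z)|\le B(1+\|z\|)$. By convexity, $g(z+u)-g(z)\le\lim_{\lambda\to\infty}(g(z+\lambda u)-g(z))/\lambda\le B\|u\|$. Hence $g$ is $B$-Lipschitz and the limit does not depend on $z$. Now let $z_j$ be $\lambda$ times the $j$-th basis vector of $\ell^2$, and let $T$ map this basis vector to $u_j$ if $\omega_j=1$ and to $0$ otherwise. The assumption yields $\frac12\sum_j(g(\lambda u_j)-g(0))\le B\sqrt n(1+\lambda)$. Divide by $\lambda$ and let $\lambda\to\infty$.
\end{proof}

\section{A short literature review}
\label{sec:review}

\paragraph*{Compact or finite-dimensional parameter sets}
The closest results are those of \cite{ratti}, of \cite{alberti21} for generalized Tikhonov regularization, and of \cite{alberti24} for sparsity-promoting regularization. They hold in Hilbert spaces, and their supervised estimates are expressed through covering numbers of a compact parameter set. The bounds for unrolled and implicit networks in \cite{behboodi,fung} grow with the number of parameters. For sparse coding, \cite{maurer,mehta} remove the ambient dimension but retain the number of atoms. None of these gives a nontrivial bound for $\cS_B$.

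\paragraph*{Size-independent estimates}
For explicit networks, norm bounds give Rademacher estimates free of dimension and width \cite{nts,grs}. They involve the product of the norms of the layers, which in general grows exponentially along an unrolled solver of \eqref{eq:R}. Moreover, composing a norm-bounded class with a fixed Lipschitz map can destroy dimension-free uniform convergence, or make it exponentially slow \cite{sco,magen}. To the best of our knowledge, the rates of Section \ref{sec:intro} are new, both as upper and as lower bounds.

\paragraph*{Origin of the tools}
Separating an unknown embedding from a finite-dimensional problem is an idea from \cite{maurer,mehta}. Lemma \ref{lem:entropy} is a variant of the entropy estimates of \cite{alon,rv}, proved by the splitting argument of \cite{mv,rv}. Proposition \ref{prop:ridge} starts from Maurey's sampling \cite{pisier}. Decoding a polynomial along lines is classical, see \cite{yekhanin}. That an energy with weakly coupled layers imitates a feed-forward computation is also known, see \cite{xie}. Here the decoder has to be realized by an $\ell^1$ penalty of nearly linear size, with a loss of amplitude $m^{o(1)}$.

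\section{Sample error estimates: upper bounds}
\label{sec:upper}

The task is to bound
\begin{equation}
\mathfrak R=\frac1m\,\E\sup_{g\in\cG}\Big|\sum_{j=1}^m\omega_j\Big(\<h_j,w_g(p_j)\>+\frac\vartheta2\|w_g(p_j)\|^2\Big)\Big|,
\label{eq:rad}
\end{equation}
where $\vartheta\in\{0,1\}$, the vectors $p_j,h_j\in X$ are fixed, and $\max\{1,B/(2\eta),\|p_j\|,\|h_j\|\}\le\varrho$ for all $j$. Section \ref{ssec:codes} reduces this to a counting problem, which is solved for general classes in Section \ref{ssec:general} and for ridge regularizers in Section \ref{ssec:ridge}.

Replace $Q$ by $Q/(2\eta)$, $g$ by $g(\varrho\,\cdot)/(2\eta\varrho^2)$, and $p_j,h_j$ by $p_j/\varrho,h_j/\varrho$. This divides $w_g(p_j)$ by $\varrho$ and $\mathfrak R$ by $\varrho^2$. In the proofs of Sections \ref{ssec:codes}--\ref{ssec:ridge} we may therefore assume
\begin{equation}
Q\succeq I,\qquad B=\varrho=1,\qquad\text{and hence}\quad\|w_g(p)\|\le\|w_g(p)\|_Q\le1.
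\label{eq:norm}
\end{equation}

\subsection{From finite-dimensional descriptions to Rademacher averages}
\label{ssec:codes}

Endow $\R^m$ with the norm $\|v\|_m=(\frac1m\sum_jv_j^2)^{1/2}$. We use an elementary fact on linear classes.
\begin{itemize}
\item[(L)] Let $\xi_1,\dots,\xi_m$ lie in the unit ball of a Hilbert space, and let the $n$-th largest eigenvalue of $\frac1m\sum_j\xi_j\otimes\xi_j$ be at most $\gamma^2\le1$. Then $\{(\<b,\xi_j\>)_j:\|b\|\le1\}$ has a $2\gamma$-net with at most $(3/\gamma)^n$ elements.
\end{itemize}
Indeed, one projects $b$ on the $n$ leading eigenvectors and takes a $\gamma$-net of the unit ball of their span. As the trace is at most $1$, the choice $n=\lceil\gamma^{-2}\rceil$ is always allowed.

For $r\in(0,1]$, let $k=\lfloor4/r^2\rfloor$. An \emph{$r$-codebook} is a finite set $\mathcal C$ of sequences $(t_1,\dots,t_m)$ in the unit ball of $\R^k$ with the following property: for every $g\in\cG$ there are $t\in\mathcal C$ and a linear map $U\colon\R^k\to X$ such that
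\[
\|U\|\le1,\qquad\frac1m\sum_j\|w_g(p_j)-Ut_j\|^2\le25r^2.
\]
The map $U$ may depend on $g$ arbitrarily. This is what makes compactness unnecessary.

\begin{lemma}
\label{lem:code}
Assume \eqref{eq:norm}, and let $\beta\in[\frac16,\frac14]$ and $K\ge\log m$. If for every $r\in[\frac1m,1]$ there is an $r$-codebook with $\log|\mathcal C|\le Kr^{-1/\beta}$, then $\mathfrak R\le C(K/m)^\beta$.
\end{lemma}
\begin{proof}
Let $V\subset[-2,2]^m$ be the set of coefficient vectors in \eqref{eq:rad}. Replacing $w_g(p_j)$ by $Ut_j$ moves such a vector by at most $10r$. Fix $t\in\mathcal C$. In terms of Hilbert--Schmidt products,
\[
\<h_j,Ut_j\>=\<U,h_j\otimes t_j\>,\qquad\|Ut_j\|^2=\<U^*U,t_j\otimes t_j\>,
\]
and $U$, $U^*U$ have Hilbert--Schmidt norm at most $\sqrt k$. By (L) with $\gamma=r/\sqrt k$, each of these two families has a $2r$-net of log-cardinality at most $Cr^{-4}\log m$. The covering numbers of $V$ thus satisfy $\log\mathcal N(V,Cr)\le CKr^{-1/\beta}$ for $r\in[\frac1m,1]$. Dudley's truncated bound \cite[Lemma A.5]{bft}, applied to $V\cup(-V)\cup\{0\}$, reads
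\[
\mathfrak R\le C\alpha+\frac C{\sqrt m}\int_\alpha^4\sqrt{\log(3\mathcal N(V,r))}\,dr,\qquad0<\alpha\le2.
\]
For $\alpha\geq C/m$, the right-hand side is at most $C\alpha+C\sqrt{K/m}\,\alpha^{1-1/(2\beta)}$. Take $\alpha=C(K/m)^\beta$. If this exceeds $2$, the claim is trivial.
\end{proof}

\subsection{General convex regularizers}
\label{ssec:general}

We will approximate $g$ uniformly on an exponentially large set of points. It is therefore essential that $\log|Z|$ appears below only to the first power, up to iterated logarithms.

\begin{lemma}
\label{lem:entropy}
Let $\mathcal F$ be a family of real functions on a finite set $Z$, and suppose that
\[
\E\sup_{f\in\mathcal F}\Big|\sum_{z\in Z'}\omega_zf(z)\Big|\le b\sqrt{|Z'|}\qquad\text{for every }Z'\subset Z.
\]
Let $0<\gamma\le b$ and $\Lambda=\log(8|Z|b/\gamma)$. Then $\mathcal F$ has a $\gamma$-net in the supremum norm of log-cardinality at most $C(b/\gamma)^2\Lambda\log^2(\Lambda b/\gamma)$.
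\end{lemma}
\begin{proof}
The functions are bounded by $b$. Take a maximal subset whose mutual distances exceed $\gamma$. It is a $\gamma$-net, and we may assume that its size $M$ is at least $2$. Put $J=2+\lceil\log_2\log_2M\rceil$ and $\kappa=\gamma/(2J)$, and replace each element $f$ by $F=\lfloor f/\kappa\rfloor$. Any two of the resulting integer-valued functions differ by at least $2J$ at some point.

Say that a set $P$ of these functions \emph{shatters} a pair $(Z',h)$, with $Z'\subset Z$ and $h\colon Z'\to\Z$, if for every choice of signs some $F\in P$ satisfies $\omega_z(F(z)-h(z))\ge1$ on $Z'$. We claim that every nonempty $P$ shatters at least $\sqrt{|P|}$ pairs, counting the empty one.

This is clear if $|P|=1$. Otherwise, choose $z$ at which the values have range at least $2J$, and let $\mu$ be an integer median of these values. By symmetry, assume that some value is at least $\mu+J$. Let $\pi_i$ be the fraction of $P$ with $F(z)\ge\mu+i$, so that $\pi_1\le\frac12$ and $\pi_J\ge1/M$. There is $1\le i<J$ with $\pi_{i+1}\ge\pi_i^2$, since otherwise $\pi_J<2^{-2^{J-1}}\le1/M$. The sets $P_\pm=\{F\in P:\pm(F(z)-\mu-i)\ge1\}$ are nonempty, and
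\[
\sqrt{|P_+|}+\sqrt{|P_-|}=\big(\sqrt{\pi_{i+1}}+\sqrt{1-\pi_i}\big)\sqrt{|P|}\ge\sqrt{|P|}.
\]
A pair shattered by both $P_+$ and $P_-$ does not involve $z$. Adding $z$ to it, with level $\mu+i$, gives a pair shattered by $P$ but by neither $P_+$ nor $P_-$. Hence the count for $P$ is at least the sum of the counts for $P_\pm$, and the claim follows by induction.

If $(Z',h)$ is shattered, then for every choice of signs some $f\in\mathcal F$ has $\omega_z(f(z)-\kappa h(z)-\kappa/2)\ge\kappa/2$ on $Z'$. Summing and taking expectations gives $|Z'|\kappa/2\le b\sqrt{|Z'|}$, that is, $|Z'|\le16J^2(b/\gamma)^2$. Each $h(z)$ has at most $2b/\kappa+1$ possible values. Counting pairs, we get
\[
\tfrac12\log M\le16J^2(b/\gamma)^2\log(8|Z|Jb/\gamma)=16J^2(b/\gamma)^2(\Lambda+\log J).
\]
Since $2^{J-3}\le\log_2M$, this implies $J\le C\log(\Lambda b/\gamma)\le C\Lambda$. Substituting back concludes the proof.
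\end{proof}

\begin{proposition}
\label{prop:general}
Under Assumption \ref{ass:class}, $\mathfrak R\le C\varrho^2m^{-1/6}\sqrt{\log m}$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:norm}, and fix $r\in[\frac1m,1]$ and $g\in\cG$. Let $E$ be the span of a maximal orthonormal system of vectors $u$ with $g^\infty(u)>r$. By \eqref{eq:rec} and by maximality,
\begin{equation}
\dim E\le k,\qquad g^\infty(e)\le r\|e\|\quad\text{for all }e\perp E.
\label{eq:E}
\end{equation}

We first show that restricting \eqref{eq:w} to $Q^{-1}E$ costs only $r^2$. Let $J_j(w)=\frac12\|w\|_Q^2+g(p_j+w)$ and $w_j=w_g(p_j)$, and let $\Pi$ be the $Q$-orthogonal projection on $Q^{-1}E$. Then $e=w_j-\Pi w_j$ is orthogonal to $E$ in the original inner product. By Lemma \ref{lem:rec} and \eqref{eq:E},
\[
\|e\|^2\le\|e\|_Q^2=\<Qw_j,e\>=\<v_g(p_j),-e\>\le r\|e\|.
\]
Thus $\|e\|\le r$. Since $\|\Pi w_j\|_Q\le\|w_j\|_Q$, a second use of \eqref{eq:E} gives
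\begin{equation}
J_j(\Pi w_j)\le J_j(w_j)+g^\infty(-e)\le J_j(w_j)+r^2.
\label{eq:galerkin}
\end{equation}
Let $U$ be a partial isometry from $\R^k$ to $(X,\|\cdot\|_Q)$ with range $Q^{-1}E$; in particular, $\|U\|\le1$. The function $\Phi_j(t)=\frac12|t|^2+g(p_j+Ut)$ is $2$-Lipschitz on the unit ball and satisfies $\Phi_j(t)\ge J_j(Ut)$. Fix an $r^2$-net $\mathcal T$ of that ball, with $|\mathcal T|\le(3/r^2)^k$. By \eqref{eq:galerkin}, $\min_{\mathcal T}\Phi_j\le J_j(w_j)+3r^2$.

Now let $g$, and with it $U$, vary. Consider the tables $(j,t)\mapsto g(p_j+Ut)$ on $Z=\{1,\dots,m\}\times\mathcal T$. The point $p_j+Ut$ is the image of the fixed point $\sqrt2\,(p_j,t)\in X\oplus\R^k$ under the contraction $2^{-1/2}[I,U]$. So Lemma \ref{lem:entropy} applies with $b=3$, $\gamma=r^2$ and $\Lambda\le Cr^{-2}\log m$. It provides a uniform $r^2$-net of the tables, of log-cardinality at most $Cr^{-6}\log^3m$.

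To each table $G$ in the net, associate a sequence of minimizers $t_j$ of $\frac12|t|^2+G(j,t)$ on $\mathcal T$. If $G$ approximates the table of $g$, then
\[
\tfrac12\|Ut_j-w_j\|^2\le J_j(Ut_j)-J_j(w_j)\le\Phi_j(t_j)-J_j(w_j)\le5r^2.
\]
These sequences form an $r$-codebook. Apply Lemma \ref{lem:code} with $\beta=1/6$ and $K=C\log^3m$.
\end{proof}

\subsection{Ridge regularizers and smoothing operators}
\label{ssec:ridge}

When $A$ is smoothing, the points $p_j$ lie close to low-dimensional subspaces, and smaller codebooks are available.

\begin{proposition}
\label{prop:ridge}
Let $\cG\subset\cR_B$ and $a\ge0$. Suppose that for every $n\ge1$ all the $p_j$ lie within $\varrho n^{-a}$ of a subspace of dimension at most $n$. Then $\mathfrak R\le C\varrho^2(\log m/m)^{\beta(a)}$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:norm} and fix $r\in[\frac1m,1]$. A convex $1$-Lipschitz $\psi$ with $\psi(0)=0$ can be written on any interval $[-R,R]$ as
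\begin{equation}
\psi(t)=\E\big[|t-c|-|c|\big],
\label{eq:mix}
\end{equation}
where $c\in[-R,R]$ has distribution function $(1+\psi'_+)/2$ on $[-R,R)$. Hence, on the ball of radius $3$ and up to a constant, each $g\in\cR_1$ equals $\E|\<b,\cdot\>-c|$ for a random pair with $\|b\|\le1$ and $|c|\le3$.

The point $z_j=p_j+w_g(p_j)$ has norm at most $2$. By the sum rule, $v_g(p_j)=\E[\lambda_jb]$ for some $\lambda_j\in\partial|\cdot|(\<b,z_j\>-c)$. Take $k$ independent copies of $(b,c,\lambda_1,\dots,\lambda_m)$ and put $\tilde g=\frac1k\sum_i|\<b_i,\cdot\>-c_i|$. The average of the copies of $\lambda_jb$ belongs to $\partial\tilde g(z_j)$, has mean $v_g(p_j)$, and has variance at most $1/k$. By \eqref{eq:stab}, some realization satisfies
\begin{equation}
\frac1m\sum_j\|w_{\tilde g}(p_j)-w_g(p_j)\|^2\le\frac1k\le r^2.
\label{eq:maurey}
\end{equation}

Define $Wz=k^{-1/2}(\<b_i,z\>)_i$ and $\phi_j=k^{-1/2}(\<b_i,p_j\>-c_i)_i$. The operators $U=-Q^{-1}W^*$ and $\Gamma=WQ^{-1}W^*$ have norm at most $1$. The optimality condition for \eqref{eq:w} says that $w_{\tilde g}(p_j)=Ut_j^*$, where $t_j^*$ maximizes
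\[
\Psi_j(t)=\<t,\phi_j\>-\tfrac12\<\Gamma t,t\>\quad\text{on the cube }k^{-1/2}[-1,1]^k.
\]
Let $t_j$ be a maximizer when $\phi_j,\Gamma$ are replaced by $\phi_j',\Gamma'$. Since $\<\Gamma t,t\>=\|Ut\|_Q^2$,
\begin{equation}
\tfrac12\|U(t_j^*-t_j)\|^2\le\Psi_j(t_j^*)-\Psi_j(t_j)\le2|\phi_j-\phi_j'|+\|\Gamma-\Gamma'\|.
\label{eq:dual}
\end{equation}

It remains to discretize $\Gamma$ and the $\phi_j$. An $r^2$-net for $\Gamma$ has log-cardinality at most $Ck^2\log m$. The eigenvalues of $\frac1m\sum_jp_j\otimes p_j$ after the $n$-th have sum at most $n^{-2a}$, so the $2n$-th is at most $n^{-1-2a}$. This is at most $r^4$ for $n=\lceil r^{-4/(1+2a)}\rceil$. By (L), and after rounding $c_i$, each of the $k$ vectors $(\<b_i,p_j\>-c_i)_j$ is within $3r^2$ of a fixed set of log-cardinality at most $Cn\log m$. This yields approximations with $\frac1m\sum_j|\phi_j-\phi_j'|\le3r^2$.

By \eqref{eq:maurey}, \eqref{eq:dual} and $1+\sqrt{14}\le5$, the corresponding sequences $(t_j)$ form an $r$-codebook. Its log-cardinality is at most $C(k^2+kn)\log m\le Cr^{-1/\beta(a)}\log m$, and Lemma \ref{lem:code} concludes the proof.
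\end{proof}

\subsection{The resulting estimates}

\begin{thm}
\label{thm:upper}
Let Assumption \ref{ass:stat} hold, let $\hat g$ be an empirical target in $\cG$, and set
\[
K_m=1+\frac{B^2}{\eta^2}+\E\max_{j\le m}\Big(\|x_j\|^2+\frac{\|y_j\|^2}\eta\Big).
\]
\begin{enumerate}[i)]
\item If $\cG$ satisfies Assumption \ref{ass:class}, then for every bounded operator $A$
\[
\E\big[L(\hat g)-\inf_\cG L\big]\le CK_m\,\frac{\sqrt{\log m}}{m^{1/6}}.
\]
\item If $\cG\subset\cR_B$ and $A$ is compact with singular values $\sigma_i\le\kappa i^{-s}$, then
\[
\E\big[L(\hat g)-\inf_\cG L\big]\le C_{\kappa,\eta}K_m\Big(\frac{\log m}m\Big)^{\beta(s)}.
\]
If moreover $\varepsilon=0$, then $\beta(s)$ can be replaced by $\beta(2s)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $Z_g=(\hat L-L)(g)-(\hat L-L)(0)$. The sample error is at most $\frac1m+2\sup_\cG|Z_g|$. With $p_j=R_0(y_j)$ and $h_j=p_j-x_j$, the losses of $g$ and of $0$ on the $j$-th pair differ by $\<h_j,w_g(p_j)\>+\frac12\|w_g(p_j)\|^2$. Symmetrization therefore gives $\E\sup_\cG|Z_g|\le2\E\,\mathfrak R$, with $\vartheta=1$. Claim i) follows from Proposition \ref{prop:general}, applied conditionally on the sample.

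For ii), the distance of $p_j$ from the span of the first $n$ right singular vectors is at most $\sigma_{n+1}\|y_j\|/(2\eta)$. If $y_j=Ax_j$, it is at most $\sigma_{n+1}^2\|x_j\|/(2\eta)$. Apply Proposition \ref{prop:ridge} with $a=s$ or $a=2s$, respectively.
\end{proof}

The factor $K_m$ is bounded for bounded data, and it is $O(\log m)$ when $\|x\|^2$ and $\|y\|^2$ are sub-exponential. These are the two scenarios of \cite[Section 7.2]{ratti}.

\section{Sample error estimates: lower bounds}
\label{sec:lower}

This section shows that the exponents of Theorem \ref{thm:upper} cannot be improved. Section \ref{ssec:poly} introduces random labels and their addresses, Section \ref{ssec:memory} builds a regularizer that retrieves them, and Sections \ref{ssec:models}--\ref{ssec:end} turn this into a statistical obstruction.

\begin{assumption}
\label{ass:A}
The operator $A$ is not bounded from below on any closed subspace of finite codimension, and $A^*A$ has an orthonormal sequence of eigenvectors $e_1,e_2,\dots$ with eigenvalues $\sigma_i^2>0$.
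\end{assumption}

This holds for every compact operator of infinite rank, and for every orthogonal projection with infinite-dimensional range and kernel.

\begin{thm}
\label{thm:lower}
Let $A$ satisfy Assumption \ref{ass:A}, and let $\delta\ge0$ and $a\in[0,\frac12]$. If $a<\frac12$, suppose that one of the following holds:
\[
\mathrm{(E)}\quad\inf_i\,i^a\sigma_i^2>0;\qquad\qquad\mathrm{(N)}\quad\delta>0\ \text{ and }\ \inf_i\,i^a\sigma_i>0.
\]
Let $\cS_{B'}\subset\cG\subset\cR_B$ for some $B',B>0$. Then
\[
\mathcal E_m(\cG,A,\delta)\ge m^{-\beta(a)-o(1)}\qquad\text{as }m\to\infty.
\]
If $a=0$, the same holds for every $\cG\supset\cS_{B'}$ satisfying Assumption \ref{ass:class}.
\end{thm}

Write $\beta=\beta(a)$. Fix an integer $D\ge48$; if $a<\frac12$, require also $D\frac{1-2a}{1+2a}\ge48$. Let $q$ be a sufficiently large prime. In the rest of the section, the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on $D$ and on the data of the theorem, but not on $q$. Set
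\begin{equation}
k=q^D,\qquad d=\lfloor k^{2/(1+2a)}\rfloor\ge k,\qquad\Delta=q^{-24}k^{-1/2}.
\label{eq:par}
\end{equation}
Then $1/k\le\Delta$, and $d^{-1/2}\le\Delta$ if $a<\frac12$. Terms of size $O(\Delta)$ will be negligible.

\subsection{Labels and addresses}
\label{ssec:poly}

Identify $\F_q$ with $\{0,\dots,q-1\}$, and denote by $[c]$ the representative of $c\in\F_q$ in $(-q/2,q/2)$. Let $H=\{0,\dots,\lfloor(q-2)/D\rfloor\}$. A uniformly random polynomial $f$ on $\F_q^D$, of total degree at most $q-2$, has three properties.
\begin{enumerate}[(P1)]
\item Its values on $H^D$ are independent and uniform, by tensor-product interpolation.
\item Its values at two distinct points are independent and uniform, by affine interpolation.
\item On any affine line, any $q-1$ of its values are independent and uniform, and all $q$ values sum to zero. Indeed, the restriction is a uniform univariate polynomial of degree at most $q-2$, and $\sum_{c\in\F_q}c^n=0$ for $0\le n\le q-2$.
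\end{enumerate}
Take independent copies $f_1,\dots,f_d$ of $f$. The \emph{addresses} are the pairs $\iota=(j,l)$ in $\mathcal I=\{1,\dots,d\}\times H^D$, and their \emph{labels} are
\[
\lambda_\iota=\one\{f_j(l)=0\}-1/q.
\]
The labels are independent, centered and bounded by $1$. Their number is $|\mathcal I|\gtrsim dk\gtrsim k^{1/(2\beta)}$.

Let $\mathcal L$ be the set of lines through the origin of $\F_q^D$, each deprived of the origin. They are disjoint, and $k/q\le|\mathcal L|\le k$. For $\Lambda\in\mathcal L$, consider the integer $S_{\iota,\Lambda}=\sum_{\zeta\in\Lambda}[f_j(l+\zeta)]$, whose modulus is less than $q^2$. By (P3), $S_{\iota,\Lambda}=0$ implies $f_j(l)=0$. Splitting the sum in two halves shows that it is the difference of two i.i.d.\ variables with at most $q^2$ values, so it vanishes with probability at least $q^{-2}$. Therefore
\begin{equation}
\E\big[\lambda_\iota\one\{S_{\iota,\Lambda}=0\}\big]\ge\tfrac12q^{-2}.
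\label{eq:corr}
\end{equation}

Next, we place the addresses in $X$. Let $N=2D+2$, $X_0=\operatorname{span}(e_1,\dots,e_N)$ and $\Xin=\operatorname{span}(e_1,\dots,e_{N+d})$. If $a<\frac12$, set
\[
p^0_\iota=q^{-2}\Big(e_{N-1}+\sum_{i\le D}l_ie_i\Big),\qquad p^1_\iota=q^{-2}d^{-a}e_{N+j}.
\]
If $a=\frac12$, then $d=k$. In this case regard $j$ as an element of $\F_q^D$, and set
\[
p^0_\iota=q^{-2}\Big(e_{N-1}+\sum_{i\le D}l_ie_i+\sum_{i\le D}j_ie_{D+i}\Big),\qquad p^1_\iota=0.
\]
In both cases, let $p_*=q^{-2}e_N$ and $p_{\iota,n}=p^0_\iota+p^1_\iota+np_*$ for $n\in\Z$. Finally, use Assumption \ref{ass:A} to fix a unit vector $u\perp\Xin$ with $\|Au\|\le\Delta$.

\subsection{A sparsity penalty that decodes}
\label{ssec:memory}

\begin{proposition}
\label{prop:memory}
There is $g_*\in\cS_{B'}$, depending on $f_1,\dots,f_d$, such that $g_*(e_i)=O(\Delta)$ for $i\le N+d$ and, for every $\iota\in\mathcal I$,
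\begin{equation}
\E\big[\lambda_\iota\<w_{g_*}(p_{\iota,0}),u\>\big]\gtrsim q^{3/2}\Delta,\qquad\sup_{n\ne0}\E\big|\<w_{g_*}(p_{\iota,n}),u\>\big|=O(\Delta).
\label{eq:memory}
\end{equation}
\end{proposition}
\begin{proof}
The penalty is a sum of blocks, which select the index $j$, load the table of $f_j$, translate it by $l$, and test the sums $S_{\iota,\Lambda}$. Their scales are
\[
\nu_0=q^{-4}/k,\qquad\tau=q^{-16}/k,\qquad\nu_1=q^{-20}/k.
\]
The blocks involve two kinds of linear forms. The \emph{input forms} are $\pi_i=q^2\<\cdot,e_i\>$ for $i\le N$. The \emph{working coordinates} are the forms $t=\<\cdot,\varphi_t\>_Q$, where $(\varphi_t)$ is a finite $Q$-orthonormal family in $\Xin^\perp$, chosen in Step 5. They vanish on $\Xin$, because $Q$ preserves this space.

Fix $\iota=(j,l)$, $n\in\Z$ and $p=p_{\iota,n}$; the penalty itself will not depend on them. We assign a value $\bar t$ to each working coordinate $t$, and put $\bar z=p+\sum_t\bar t\varphi_t$. At $\bar z$ we have $\pi_i=l_i$ for $i\le D$, $\pi_{N-1}=1$ and $\pi_N=n$. The derivative of $\frac12\|\cdot-p\|_Q^2$ at $\bar z$ is the form $\sum_t\bar t\,t$. We will exhibit a subgradient of $g_*$ at $\bar z$ equal to $-\sum_t\bar t\,t$ plus a \emph{remainder} of expected norm $O(\Delta)$. By \eqref{eq:stab}, this gives
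\begin{equation}
\E\|p+w_{g_*}(p)-\bar z\|=O(\Delta).
\label{eq:close}
\end{equation}

\emph{Step 0: testing whether an integer vanishes.}
Let $F$ be a linear form with $F(\bar z)\in\Z$. The \emph{test of $F$ at scale $\nu$} uses two new working coordinates $o^\pm$ and the penalty
\[
\nu\sum_\pm\big|o^\pm-\nu(2F\pm\pi_{N-1})\big|.
\]
Assign $\bar o^\pm=\nu\varsigma_\pm$, where $\varsigma_\pm=\sign(2F(\bar z)\pm1)$. Then
\begin{equation}
\bar o^+-\bar o^-=2\nu\one\{F(\bar z)=0\}.
\label{eq:test}
\end{equation}
Since $2F(\bar z)\pm1$ is odd, the argument of each absolute value is zero or has sign $-\varsigma_\pm$. The penalty thus has a subgradient
\begin{equation}
-\bar o^+o^+-\bar o^-o^-+\nu^2(c_1F+c_2\pi_{N-1}),\qquad|c_1|,|c_2|\le4.
\label{eq:testsub}
\end{equation}

\emph{Step 1: selection.}
We construct a linear map $\alpha\colon X\to\R^d$ such that
\begin{equation}
\alpha_{j'}(\bar z)=\one\{j'=j\},\qquad\sqrt d\,\|\alpha\|\lesssim q^6k.
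\label{eq:alpha}
\end{equation}
If $a<\frac12$, take $\alpha_{j'}=q^2d^a\<\cdot,e_{N+j'}\>$. Then \eqref{eq:alpha} follows from $d^{a+1/2}\le k$, and no penalty is needed.

If $a=\frac12$, for all $\zeta\in\F_q^D$ and all integers $0\le c<q^3$, include the test at scale $\nu_0$ of $F_{\zeta,c}=\sum_{i\le D}\zeta_i\pi_{D+i}-c\pi_{N-1}$. This form has norm $O(q^5)$, and its value at $\bar z$ is $j\cdot\zeta-c$, where the product is computed in $\Z$ and $0\le j\cdot\zeta<q^3$. The total remainder in \eqref{eq:testsub} is $O(q^8k\nu_0^2)=O(1/k)$. Define
\[
\alpha_{j'}=\frac1{2k\nu_0}\sum_{\zeta,c}\cos\Big(\frac{2\pi(c-j'\cdot\zeta)}q\Big)\big(o^+_{\zeta,c}-o^-_{\zeta,c}\big).
\]
By \eqref{eq:test}, $\alpha_{j'}(\bar z)=\frac1k\sum_\zeta\cos(2\pi(j-j')\cdot\zeta/q)=\one\{j'=j\}$. Parseval's identity in $\zeta$ and the Cauchy--Schwarz inequality in $c$ give $\|\alpha\|\lesssim q^{3/2}/(\nu_0\sqrt k)\le q^6\sqrt k$. So \eqref{eq:alpha} holds again.

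\emph{Step 2: loading and translation.}
Introduce working coordinates $t^i_\zeta$ for $0\le i\le D$ and $\zeta\in\F_q^D$. Denote by $\mathbf e_i$ the basis vectors of $\F_q^D$, and include the penalties
\begin{gather}
\tau q^2\sum_\zeta\Big|t^0_\zeta-\tau\sum_{j'=1}^d[f_{j'}(\zeta)]\,\alpha_{j'}\Big|,
\label{eq:load}\\
\tau q^2\sum_{i=1}^D\sum_{c=0}^{q-1}\sum_\zeta\max\Big\{\big|t^i_\zeta-t^{i-1}_{\zeta+c\mathbf e_i}\big|,\ \tau q\,|\pi_i-c\pi_{N-1}|\Big\}.
\label{eq:shift}
\end{gather}
The latter is an $\ell^1$ penalty, because $\max\{|F|,|G|\}=\frac12|F+G|+\frac12|F-G|$. Assign
\[
\bar t^i_\zeta=\tau\,[f_j(\zeta+l_1\mathbf e_1+\dots+l_i\mathbf e_i)].
\]
In a term of \eqref{eq:shift} with $c\ne l_i$, the first entry at $\bar z$ is at most $\tau(q-1)$ and the second is at least $\tau q$. The gradient of such a term therefore involves only input forms, and has norm $O(\tau^2q^6)$. Together, these terms contribute $O(q^7k\tau^2)=O(1/k)$ to the remainder.

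The terms with $c=l_i$, and those of \eqref{eq:load}, vanish at $\bar z$. Since $(D+1)|\bar t^i_\zeta|\le\tau q^2$, their sum has the subgradient
\[
-(D+1)\sum_\zeta\bar t^0_\zeta\Big(t^0_\zeta-\tau\sum_{j'}[f_{j'}(\zeta)]\alpha_{j'}\Big)-\sum_{i=1}^D(D+1-i)\sum_\zeta\bar t^i_\zeta\big(t^i_\zeta-t^{i-1}_{\zeta+l_i\mathbf e_i}\big).
\]
As $\bar t^i_\zeta=\bar t^{i-1}_{\zeta+l_i\mathbf e_i}$, this equals
\[
-\sum_{i,\zeta}\bar t^i_\zeta\,t^i_\zeta+(D+1)\tau^2\sum_{j'}\Gamma_{j'}\alpha_{j'},\qquad\Gamma_{j'}=\sum_\zeta[f_j(\zeta)][f_{j'}(\zeta)].
\]
By (P2), $\E\Gamma_{j'}^2\le kq^4$ for $j'\ne j$, while $\Gamma_j^2\le k^2q^4\le dkq^4$. By \eqref{eq:alpha}, the last remainder has expected norm $O(\tau^2q^2\sqrt{dk}\,\|\alpha\|)=O(\tau^2q^8k^{3/2})=O(\Delta)$.

\emph{Step 3: decoding.}
For each $\Lambda\in\mathcal L$, include the test at scale $\nu_1$ of
\[
F_\Lambda=\tau^{-1}\sum_{\zeta\in\Lambda}t^D_\zeta+q^2\pi_N,
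\]
with coordinates $o^\pm_\Lambda$. The value $F_\Lambda(\bar z)=S_{\iota,\Lambda}+q^2n$ vanishes exactly when $n=0$ and $S_{\iota,\Lambda}=0$. The sets $\Lambda$ are disjoint, so the total remainder in \eqref{eq:testsub} is $O(\nu_1^2\tau^{-1}\sqrt k+q^4k\nu_1^2)=O(\Delta)$. Let $g_*$ be the sum of all the penalties above. Then \eqref{eq:close} is proved, uniformly in $\iota$ and $n$.

\emph{Step 4: the size of $g_*$.}
Every form inside an absolute value has norm $O(1)$, once the factor $\tau q$ in \eqref{eq:shift} is moved inside. For \eqref{eq:load}, this follows from $\tau q\sqrt d\,\|\alpha\|\lesssim q^{-9}$. The sum of the norms of the filters is thus
\[
O(q^3k\nu_0+q^2k\tau+q^3k\tau+k\nu_1)=O(1/q),
\]
and $g_*\in\cS_{B'}$ for large $q$. At $e_i$ with $i\le N$, only the input forms can be nonzero, so $g_*(e_i)=O(q^8k\nu_0^2+q^7k\tau^2+q^4k\nu_1^2)=O(1/k)$. At $e_i$ with $N<i\le N+d$, only \eqref{eq:load} contributes, and only if $a<\frac12$. Since $d^a\le\sqrt k$, we get $g_*(e_i)\le k\tau^2q^5d^a\le\Delta$.

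\emph{Step 5: the output.}
The vector $Q^{-1}u$ lies in the infinite-dimensional space $\Xin^\perp$. Choose the family $(\varphi_t)$ so that $\sum_\Lambda(\varphi_{o^+_\Lambda}-\varphi_{o^-_\Lambda})$ is a positive multiple of $Q^{-1}u$. By \eqref{eq:test},
\[
\<\bar z-p,u\>=\<\bar z-p,Q^{-1}u\>_Q=\frac{\|Q^{-1}u\|_Q}{\sqrt{2|\mathcal L|}}\;2\nu_1\one\{n=0\}\sum_{\Lambda\in\mathcal L}\one\{S_{\iota,\Lambda}=0\}.
\]
This vanishes for $n\ne0$. For $n=0$, \eqref{eq:corr} and $\|Q^{-1}u\|_Q\ge\|Q\|^{-1/2}$ give
\[
\E[\lambda_\iota\<\bar z-p,u\>]\gtrsim\nu_1\sqrt{k/q}\;q^{-2}=q^{3/2}\Delta.
\]
Together with \eqref{eq:close}, this proves \eqref{eq:memory}.
\end{proof}

All $D$ translation stages work at the same scale $\tau$. This is why the power $q^{-24}$ in \eqref{eq:par} does not depend on $D$, and it will allow us to let $D\to\infty$.

\subsection{The statistical models}
\label{ssec:models}

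In this subsection the labels are fixed, and we construct a model in which retrieving them lowers the loss. Let $M$ be the restriction of $Q^{-1}A^*A$ to $\Xin$. It is diagonal, with entries $\sigma_i^2/(\sigma_i^2+2\eta)\in(0,1)$. Draw independently:
\begin{itemize}
\item a uniform address $\iota\in\mathcal I$ and two uniform signs $\omega,\omega'$;
\item a vector $x_0$, equal to $0$ with probability $\frac12$, and otherwise uniform on $\{\pm e_i/4:i\le N\}$.
\end{itemize}
The role of $x_0$ is to prevent any gain unrelated to the labels. The unknown is $x=x'+\chi u$, with $x'\in\Xin$ and $\chi\in[-\frac12,\frac12]$ defined as follows.

\paragraph*{Exact data} If $a=\frac12$ or (E) holds, set
\[
x'=x_0+M^{-1}(\omega p_\iota^0+\omega'p_\iota^1),\qquad\chi=\tfrac12\lambda_\iota\one\{x_0=0,\ \omega=\omega'=1\},\qquad\varepsilon=0.
\]

\paragraph*{Noisy data} Otherwise (N) holds, and the address is carried by the noise. Let $\mu(n)=4^{-q}\binom{2q}{q+n}$ for $|n|\le q$. Draw $\theta'\sim\mu$ independently of everything else. Given $(\iota,\omega,\omega')$, and independently of $x_0$, draw $\theta$ from the symmetric probability distribution
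\[
n\mapsto\mu(n)\big(1+(-1)^n\lambda_\iota\one\{\omega=\omega'=1\}\big).
\]
Set
\[
x'=x_0+\theta'M^{-1}p_*,\qquad\chi=\tfrac12(-1)^{\theta'}\one\{x_0=0\},\qquad\varepsilon=AM^{-1}(\omega p_\iota^0+\omega'p_\iota^1+\theta p_*).
\]

Both models satisfy Assumption \ref{ass:stat}. Condition (E) gives $\|M^{-1}p_\iota^1\|=O(q^{-2})$, and (N) gives $\|AM^{-1}p_\iota^1\|=O(q^{-2})$. Hence $\|x'-x_0\|$ and $\|\varepsilon\|$ are $O(1/q)$, so $\|x\|\le1$ and $\|\varepsilon\|\le\delta$ for large $q$. With the convention $\theta=\theta'=0$ for exact data, in both cases
\[
p:=R_0(Ax'+\varepsilon)=Mx_0+\omega p_\iota^0+\omega'p_\iota^1+(\theta+\theta')p_*.
\]

\begin{lemma}
\label{lem:risk}
There are numbers $(b_n)_{|n|\le2q}$, independent of the labels, with $\sum_n|b_n|=1$ and $b_0\gtrsim q^{-1/2}$, for which the following holds. Put
\[
G(g)=\frac1{16|\mathcal I|}\sum_{\iota\in\mathcal I}\lambda_\iota\sum_nb_n\<w_g(p_{\iota,n}),u\>.
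\]
Then, uniformly in the polynomials and in $g\in\cG$,
\[
L(g)-L(0)\ge-G(g)-O(\Delta),\qquad L(g_*)-L(0)\le-G(g_*)+O(\Delta).
\]
\end{lemma}
\begin{proof}
We have $\|R_0(y)-p\|\lesssim\|Au\|\le\Delta$, and the maps $w_g$ are uniformly bounded and Lipschitz. With $\xi=Q^{-1}(x'-p)$, expanding the square therefore gives
\begin{equation}
L(g)-L(0)=\E\big[\tfrac12\|w_g(p)\|^2+\<v_g(p),\xi\>\big]-\E\big[\chi\<w_g(p),u\>\big]+O(\Delta).
\label{eq:split}
\end{equation}

\emph{The second expectation.} For exact data it equals $G(g)$, with $b_n=\one\{n=0\}$. For noisy data, split the distribution of $\theta$ into its two summands. The one containing $\lambda_\iota$ contributes $G(g)$, with $b_n=(-1)^n(\mu*\mu)(n)$; here $b_0=16^{-q}\binom{4q}{2q}\gtrsim q^{-1/2}$. The other integrates a bounded function of $\theta+\theta'$ against the convolution of $\mu$ with $(-1)^n\mu(n)$. The generating function of this convolution is $\pm16^{-q}T^{-2q}(1-T^2)^{2q}$, so its total variation is $4^{-q}=O(\Delta)$.

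\emph{The first expectation, for $g_*$.} Since $g_*$ is a seminorm, $\frac12\|w_{g_*}(p)\|_Q^2\le g_*(p)$ and $\<v_{g_*}(p),\xi\>\le g_*(\xi)$. Both $p$ and $\xi$ are combinations, with bounded coefficients, of at most $N+1$ of the vectors $e_1,\dots,e_{N+d}$. By Proposition \ref{prop:memory}, the expectation is at most $O(\Delta)$.

\emph{The first expectation, for any $g\in\cG$.} It remains to prove that $\E\<v_g(p),\xi\>\ge-O(\Delta)$. Write $p=p^0+p^1$ and $\xi=\xi^0+\xi^1$, where $p^0,\xi^0$ are the components in $X_0$. If $a=\frac12$, then $\xi^1=0$. Otherwise, $\xi^1$ is a bounded multiple of $e_{N+j}$, with $j$ uniform. The class $\cG$ satisfies Assumption \ref{ass:class} (see Proposition \ref{prop:classes}), so Lemma \ref{lem:rec} gives
\[
\E|\<v_g(p),\xi^1\>|\lesssim\frac1d\sum_{j=1}^d\max_\pm g^\infty(\pm e_{N+j})\lesssim d^{-1/2}\le\Delta.
\]

To treat $\xi^0$, condition on $(\iota,\omega')$. Then $p^1$ is fixed and $\xi^0$ has mean zero. Let $\Psi(p)$ be the minimal value in \eqref{eq:w}, and define on $X_0$
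\[
\psi(z)=\Psi(p^1+z)-\Psi(p^1)-\<v_g(p^1),z\>.
\]
This function is convex, nonnegative and zero at the origin, and $\E\<v_g(p),\xi^0\>=\E\<\nabla\psi(p^0),\xi^0\>$. Let $\psi_{\max}$ be the largest value of $\psi(Mx_0/2)$. The convex hull of the points $Mx_0/2$ contains a ball of $X_0$ centered at the origin and independent of $q$. Hence $\psi(z)=O(\psi_{\max}/q)$ whenever $\|z\|=O(1/q)$.

Now $p^0=Mx_0+O(1/q)$ and $\xi^0=Q^{-1}(I-M)x_0+O(1/q)$, and $x_0$ is zero or an eigenvector of $A^*A$. So $\xi^0=c(x_0)(p^0-z)$ with $\|z\|=O(1/q)$, where $c(x_0)>0$ does not depend on $q$. Convexity gives
\[
\<\nabla\psi(p^0),p^0-z\>\ge\psi(p^0)-\psi(z)\ge2\psi(Mx_0/2)-\psi(Mx_0-p^0)-\psi(z).
\]
The last two terms are $O(\psi_{\max}/q)$, and each value of $x_0$ has probability at least $1/(4N)$. Thus $\E\<\nabla\psi(p^0),\xi^0\>\ge(c_0-O(1/q))\psi_{\max}$ for some $c_0>0$ independent of $q$. This is nonnegative for large $q$.
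\end{proof}

\subsection{Conclusion of the argument}
\label{ssec:end}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For large $m$, let $q$ be the smallest prime such that
\begin{equation}
m\le k^{1/(2\beta)}q^{-32}=q^{D/(2\beta)-32}.
\label{eq:m}
\end{equation}
By Bertrand's postulate, $q\lesssim m^{2\beta/(D-64\beta)}$. Draw the polynomials, then a sample of size $m$ from the corresponding model, and let $\hat g$ be any learning rule. Since $g_*\in\cG$, Lemma \ref{lem:risk} gives
\begin{equation}
\E\big[L(\hat g)-\inf_\cG L\big]\ge\E G(g_*)-\E G(\hat g)-O(\Delta).
\label{eq:final}
\end{equation}
By \eqref{eq:memory} and $b_0\gtrsim q^{-1/2}$, we have $\E G(g_*)\gtrsim q\Delta$.

Condition on the set $\mathcal I'$ of the at most $m$ addresses used to generate the sample, which is independent of the labels. The labels outside $\mathcal I'$ are centered and independent of $\hat g$, so they do not contribute to $\E G(\hat g)$. For the others, symmetrization and $|\lambda_\iota|\le1$ give, for each $n$,
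\[
\E\sup_{g\in\cG}\Big|\sum_{\iota\in\mathcal I'}\lambda_\iota\<w_g(p_{\iota,n}),u\>\Big|\le2\,\E\sup_{g\in\cG}\Big|\sum_{\iota\in\mathcal I'}\omega_\iota\<w_g(p_{\iota,n}),u\>\Big|.
\]
After padding with zero terms, the right-hand side is $2m\mathfrak R$, with $\vartheta=0$ in \eqref{eq:rad}. For $|n|\le2q$, the points $p_{\iota,n}$ are bounded and lie within $O(i^{-a})$ of $\operatorname{span}(e_1,\dots,e_i)$ for every $i$. We can thus apply Proposition \ref{prop:ridge}, or Proposition \ref{prop:general} if $a=0$. Using \eqref{eq:m} and $\beta\le\frac14$, we find
\[
\E G(\hat g)\lesssim\frac{m^{1-\beta}\sqrt{\log m}}{|\mathcal I|}\lesssim k^{-1/2}q^{-32(1-\beta)}\sqrt{\log q}\le\Delta\sqrt{\log q}.
\]
Hence the right-hand side of \eqref{eq:final} is at least $\Delta$ for large $m$. The supremum over the models dominates their average, so
\[
\mathcal E_m(\cG,A,\delta)\ge\Delta=q^{-(D+48)/2}\gtrsim m^{-\beta\frac{D+48}{D-64\beta}}.
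\]
Since $D$ can be arbitrarily large, the theorem follows.
\end{proof}

For $a=0$, the construction uses about $m^{1/3}$ filters and $m^{2/3}$ coordinates. The slow rate therefore already appears in dimensions much smaller than the sample size.

\section{Examples}
\label{sec:examples}

Section \ref{ssec:ex-classes} verifies Assumption \ref{ass:class} for standard architectures, Section \ref{ssec:ex-rates} collects the resulting rates, and Section \ref{ssec:ex-counter} shows that the contractions in Assumption \ref{ass:class} cannot be omitted.

\subsection{Ridge regularizers and input convex networks}
\label{ssec:ex-classes}

An input convex network of depth $J$ is a function $g=\<\gamma,h_J(\cdot)\>$, where $h_0=0$ and
\[
h_i(z)=\big(P_ih_{i-1}(z)+W_iz+c_i\big)_+,\qquad i=1,\dots,J,
\]
and $\gamma$ and the $P_i$ have nonnegative entries. Let $\mathcal H_{J,b}$ contain all such networks, of arbitrary finite widths, with $|\gamma|\le b$ and $\|P_i\|_{\mathrm{HS}}^2+\|W_i\|_{\mathrm{HS}}^2+|c_i|^2\le b^2$. Taking $P_J=0$, $c_J=0$, rows $\pm b_i/\|b_i\|^{1/2}$ in $W_J$, and output weights $\|b_i\|^{1/2}$ shows that $\cS_{b^2/2}\subset\mathcal H_{J,b}$. The following computation is standard, see \cite{nts}.

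\begin{proposition}
\label{prop:classes}
The classes $\cR_B$ and $\mathcal H_{J,b}$ satisfy Assumption \ref{ass:class}, with constants $5B$ and $b\sum_{i=1}^J(2b)^i$, respectively.
\end{proposition}
\begin{proof}
Absorb $T$ in the weights, and let $R=\max_j\|z_j\|$. By the contraction principle \cite[Theorem 4.12]{lt}, composing a class with a $1$-Lipschitz scalar function vanishing at $0$ at most doubles $\E\sup|\sum_j\omega_j\,\cdot\,|$.

By \eqref{eq:mix}, the average for $\cR_B$ is at most $B$ times the one for the functions $|\<e,\cdot\>-c|-|c|$, with $\|e\|\le1$ and $|c|\le R$. The latter is at most $2\cdot2R\sqrt n+R\sqrt n$.

For networks, let $r_i=\E\sup|\sum_j\omega_jh_i(z_j)|$. By positive homogeneity, the Euclidean norm inside is at most $b$ times the supremum over a single neuron with weight vector of unit norm. Therefore $r_i\le2b(r_{i-1}+\sqrt n(1+R))$, with $r_0=0$. The average for $\mathcal H_{J,b}$ is at most $br_J$.
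\end{proof}

\subsection{Sharp rates}
\label{ssec:ex-rates}

\begin{cor}
\label{cor:rates}
Fix $\eta,B,b>0$, $J\ge1$ and $\delta\ge0$.
\begin{enumerate}[i)]
\item Let $A$ be an orthogonal projection with infinite-dimensional range and kernel. If $\cG$ is $\cS_B$, $\cR_B$ or $\mathcal H_{J,b}$, then $\mathcal E_m(\cG,A,\delta)=m^{-1/6+o(1)}$.
\item Let $A$ be compact with $\sigma_i\asymp i^{-s}$, $s>0$. If $\cG$ is $\cS_B$ or $\cR_B$, then $\mathcal E_m(\cG,A,\delta)$ equals $m^{-\beta(s)+o(1)}$ for $\delta>0$, and $m^{-\beta(2s)+o(1)}$ for $\delta=0$.
\item Let $A$ be a Hilbert--Schmidt operator of infinite rank. If $\cG$ is $\cS_B$ or $\cR_B$, then $\mathcal E_m(\cG,A,\delta)=m^{-1/4+o(1)}$.
\end{enumerate}
In each case, the rate is attained by every empirical target.
\end{cor}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and Proposition \ref{prop:classes}; in iii), use $\sigma_i\le\|A\|_{\mathrm{HS}}\,i^{-1/2}$. For the lower bounds, apply Theorem \ref{thm:lower} with $a=0$ in i), with $a=\min\{s,\frac12\}$ or $a=\min\{2s,\frac12\}$ in ii), and with $a=\frac12$ in iii).
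\end{proof}

Case i) describes inpainting in $L^2$. Case iii) includes severely ill-posed problems, such as the backward heat equation on a bounded domain. The Radon transform on the disc, with the usual weighted data space, has $\sigma_i\asymp i^{-1/4}$ \cite{natterer}. Its exponent is therefore $3/14$ for noisy data and $1/4$ for exact data.

\subsection{An ordinary Rademacher bound is not enough}
\label{ssec:ex-counter}

The following example is in the spirit of \cite{sco,magen}. Let $X$ have an orthonormal basis consisting of vectors $e_j$, for $j\ge1$, and $u_S$, for finite sets $S$ of indices. Let $A$ be the projection on the closed span of the $e_j$, and let $\eta=\frac12$. Consider
\[
g_S=\bar g-\<u_S,\cdot\>,\qquad\bar g(z)=\sup_{S',\ j\in S'}\big(\<e_j+u_{S'},z\>-\tfrac32\big)_+.
\]
These convex functions differ from a fixed Lipschitz function by linear forms of norm $1$. They thus satisfy the bound of Assumption \ref{ass:class}, with $B=3$, if the points are taken in $X$ and $T$ is omitted.

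For $x=y=2e_j$, the optimality conditions give $R_{g_S}(y)=e_j+u_S$ if $j\notin S$, and $R_{g_S}(y)=\frac56e_j+\frac23u_S$ if $j\in S$. The losses are $1$ and $65/72$, respectively. If $j$ is uniform on $\{1,\dots,2m\}$, the set $S$ of observed indices minimizes the empirical risk, and its sample error is at least $7/144$ for every $m$.

\section{Conclusions and outlook}

For convex variational regularization, a norm bound on the weights can replace the compactness of the parameter set. The price is a slower rate, whose worst-case exponent is exactly $1/6$. This exponent is the same for $\ell^1$-analysis penalties and for input convex networks of any fixed depth. For ridge regularizers, smoothing by the forward operator raises it continuously up to $1/4$, and no further.

These results have some limitations. They concern the sample error, hence rules that return a regularizer in the class, and they do not address the approximation error. The rates are sharp up to factors $m^{o(1)}$, for fixed $\eta$ and $B$. The lower bounds are minimax: the hard distributions depend on $m$, and under condition (N) they use a specially designed noise. It remains open to find the exponents for a known Gaussian noise, for deep networks combined with smoothing operators, and for convolutional classes in which a filter is counted only once for all its translates.

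\end{document}
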